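# Qualitative and Approximate Reachability in Semialgebraic Cycle-Reset Stochastic Hybrid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Brihaye, Randour, Rivière and Vandenhove [BBRRV20] showed how to decide qualitative reachability in stochastic hybrid systems that have a strong reset on every cycle, have well-behaved distributions, and are defined in an o-minimal structure with a decidable theory. They also approximate reachability probabilities, provided that certain path probabilities can be approximated. We strengthen this result in two ways for semialgebraic systems with *tame* distributions, a class that contains the uniform, exponential and Gaussian laws with semialgebraic parameters.

First, we let two opposing players choose delays and edges, still with a strong reset on every cycle. Decisiveness then fails. We nevertheless decide whether the value of the reachability game is 0, whether it is 1, and whether some strategy wins almost surely. Second, we approximate the value to any precision, including relative precision, with no numerical hypothesis. The algorithms reason about exponentials but do not depend on Schanuel's conjecture. Under that conjecture, they extend to cycle-reset games whose data and densities are defined in the real exponential field.

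## 1 Introduction

**Hybrid models with chance and choice.** A hybrid system has finitely many locations and real variables, which evolve continuously inside a location and may be reset along edges. In a *stochastic hybrid system* (SHS), all delays, edges and resets are random. Reachability is undecidable for SHSs, but Bouyer et al. [BBRRV20] found a decidable class. Its systems are *cycle-reset*: every cycle has an edge whose reset ignores the current values of the variables.

Some decisions are not naturally random. A controller may select when to switch modes, and an environment may be known only through the constraints it obeys. We therefore give some locations to a player Max, who tries to reach a target, and some to an opponent Min. The result is a *stochastic hybrid game*. SHSs are the games in which neither player owns a location.

**Goals.** We aim to extend the qualitative and approximate analysis of cycle-reset SHSs to these games. The method of [BBRRV20] combines *decisiveness* (almost every run reaches the target or a state from which it is unreachable) with a finite abstraction recording which transitions have positive probability. Neither tool survives the addition of a player (Example 3.3). A player can drive probabilities towards zero, and the value then depends on their ratios. These probabilities are integrals, which are generally not definable.

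**Methods and contributions.** In Section 2, we study *expressions*, built by nesting suprema, infima and expectations. We bound them by explicit formulas involving iterated logarithms. The theory of the real exponential field is not known to be decidable, so we cannot simply evaluate these formulas. We show that the bounds **remain accurate when the exponential is perturbed infinitesimally** (Proposition 2.10), and that sentences surviving all such perturbations follow from a fixed decidable set of axioms (Lemma 2.4).

In Section 3, we describe the value of a cycle-reset game by finitely many inequalities between expressions. This gives our main result (Theorem 3.6). For **semialgebraic cycle-reset games with tame distributions** and semialgebraic targets:

- the **value 0, value 1 and almost-sure problems are decidable**;
- the **value can be approximated** to any absolute or relative precision.

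The same holds for games defined in the real exponential field, given an oracle for its theory. These are the two structures to which [BBRRV20] applies its result. We do not treat arbitrary o-minimal structures.

**Related work.** The closest work is [BBRRV20], which builds on decisiveness [ABM07, BBBC18] and o-minimal hybrid systems [LPS00]. Recent methods for non-decisive systems [BBH24, FFY26] concern countable Markov chains. O-minimal hybrid games without probabilities are studied in [BBC10]. For stochastic timed games, [BF09, ABK+16] give undecidability results, and decidability results for one clock and one player. Bolte, Gaubert and Vigeral [BGV15] study the existence of values when the transition probabilities are themselves definable. Describing game values by fixed points in real arithmetic is classical [dAM04].

Parametric integrals and suprema in the subanalytic setting are studied in [CM11, BSV26]. Our auxiliary integration lemmas use logarithmic changes of variable as in [LR97] and adapt Rosenlicht's finite-rank argument for Hardy fields [Ros83]. We prove them because we need approximants of a particular shape. Lemma 2.4 adapts the embedding argument of Ressayre [Res93] and of van den Dries, Macintyre and Marker [DMM94]; see [Kuh00] for the idea of treating the infinitesimal part of an exponential separately. Gaining decidability from slack is also the idea of δ-decidability [GAC12], which needs bounded quantifiers and perturbs algebraic constraints too.

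**Notations.** We write $\mathbb R_{\rm alg}$ for the ordered field of reals and $\mathbb R_{\exp}$ for its expansion by $\exp$. *Semialgebraic* objects are given by parameter-free formulas of $\mathbb R_{\rm alg}$. Unless another structure is specified, *definable* means definable in $\mathbb R_{\exp}$ with parameters.

We put $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $0\cdot\infty=0$. For $\lambda>0$, let
$$\chi_\lambda(a)=\lambda a^+-\lambda^{-1}a^-,$$
applied to vectors coordinatewise. This map is increasing and positively homogeneous. It is convex if $\lambda\ge1$, and $\chi_\lambda\circ\chi_\mu=\chi_{\lambda\mu}$.

An element $a$ of an ordered field is *finite* if $|a|$ is bounded by an integer. It then has a standard part $\operatorname{st}(a)\in\mathbb R$, and is *infinitesimal* if $\operatorname{st}(a)=0$. We write

- $a\approx b$ if $a-b$ is infinitesimal;
- $a\sim b$ if $a/b\approx1$;
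- $a\asymp b$ if $a/b$ and $b/a$ are finite;
- $a\prec b$ if $n|a|<|b|$ for all $n\in\mathbb N$.

We use two known facts.

**(F1)** The structure $\mathbb R_{\exp}$ is o-minimal [Wil96]. In particular [vdD98], definable sets are Borel, definable unary functions are piecewise $C^2$, finite fibres of a definable family have bounded size, and definable choice holds. A definable set is Lebesgue-null if and only if its interior is empty.

**(F2)** Let $M\subseteq M'$ be an elementary extension of models of the theory of $\mathbb R_{\exp}$, and let $y\in M'$. Every element definable over $M\cup\{y\}$ is a coordinate of a solution $t\in M'^n$ of $n$ equations $P_i(y,e^y,t,e^t)=0$, where the $P_i$ are polynomials over $M$ and the Jacobian with respect to $t$ is invertible ([Wil96], [JW08, Theorem 4.2]).

## 2 Certifying Expected Payoffs

This section does not involve hybrid systems. We define expressions, introduce the axioms from which our certificates will be proved, and then construct the certificates.

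### 2.1 Tame Kernels and Expressions

**Definition 2.1 (Tame kernel).** A family $\kappa(p)$ of probability distributions, indexed by a semialgebraic set, is *tame* if $\kappa(p)$ is the image under a semialgebraic map $\rho(p,\cdot)$ of the distribution on $\mathbb R^d$ with density $w(p,\cdot)/Z(p)$. Here $w=ae^b$, the functions $a\ge0$ and $b$ are semialgebraic, and
$$0<Z(p)=\int w(p,u)\,du<\infty .$$
The kernel is specified by $a$, $b$ and $\rho$ alone.

Finitely supported, uniform, exponential and Gaussian distributions with semialgebraic parameters are tame. Tameness is preserved by semialgebraic case distinctions and by conditioning on semialgebraic sets of positive probability.

**Definition 2.2 (Expression).** Fix a finite set $O$ of outcomes. An *expression* is a function $V(p,g)$ of a parameter $p$, ranging over a semialgebraic set, and a payoff vector $g\in\mathbb R^O$. Expressions are built from the coordinates $g_j$ by:

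- semialgebraic case distinctions and substitutions on $p$;
- $\sup_{q\in A(p)}V_1(p,q,g)$ and $\inf_{q\in A(p)}V_1(p,q,g)$, for a semialgebraic family of nonempty sets $A(p)$;
- $\int V_1(p,q,g)\,\kappa(p)(dq)$, for a tame kernel $\kappa$.

The integrands are Borel, as the induction in Proposition 2.10 will show. By induction and Jensen's inequality, $V$ is monotone in $g$ and, for $\alpha>0$, $\beta\in\mathbb R$ and $\lambda\ge1$,
$$V(p,\alpha g+\beta)=\alpha V(p,g)+\beta,\qquad \chi_\lambda(V(p,g))\le V(p,\chi_\lambda g).\tag{1}$$
In particular, $V$ is 1-Lipschitz in $g$ for the supremum norm.

### 2.2 Perturbing the Exponential

Let $T$ be the theory of real closed fields with a function $\operatorname{Exp}$ such that:

- $\operatorname{Exp}$ is an increasing isomorphism from the additive group onto the multiplicative group of positive elements;
- $\operatorname{Exp}(x)\ge1+x$ for all $x$;
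- every nonempty bounded set definable in this language has a supremum.

These axioms form a decidable set and hold in $\mathbb R_{\exp}$. Under Schanuel's conjecture they are complete [BG26], which we do not use.

Let $\operatorname{Log}$ be the inverse of $\operatorname{Exp}$. The axioms give $n(1-a^{-1/n})\le\operatorname{Log}a\le n(a^{1/n}-1)$ for $a>0$ and $n\ge1$. Hence $\operatorname{Log}a$ is finite exactly when $a\asymp1$, and then $\operatorname{st}(\operatorname{Log}a)=\log\operatorname{st}(a)$. Moreover, $\operatorname{Log}a\prec a$ for infinite $a$, and $\operatorname{Log}(1+\delta)\sim\delta$ for infinitesimal $\delta\ne0$.

**Definition 2.3 (Test field).** A *test field* is a model $(M,\operatorname{Exp})$ of $T$ whose ordered field also carries a function $\exp$, such that $(M,\exp)$ is an elementary extension of $\mathbb R_{\exp}$ and $\operatorname{Log}a\approx\log a$ for all $a>0$.

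The last condition is equivalent to $\operatorname{Exp}a\sim\exp a$ for all $a$. Note that $\mathbb R_{\exp}$ is itself a test field.

**Lemma 2.4.** *Every sentence true in all test fields is provable from $T$.*

*Proof.* By the completeness theorem, it suffices to show that each model of $T$ is elementarily equivalent to a test field.

Let $K,K'$ be models of $T$. Call a real closed subfield $F\subseteq K$ *admissible* if every real is the standard part of an element of $F$, and every positive $a\in F$ satisfies $\operatorname{Log}a\approx b$ for some $b\in F$. Call an ordered field embedding $\iota:F\to K'$ *faithful* if $\operatorname{Log}a\approx b$ implies $\operatorname{Log}\iota a\approx\iota b$ for $a,b\in F$.

*Claim. If $K'$ is $|K|^+$-saturated, every faithful embedding of an admissible subfield extends faithfully to $K$.*

By Zorn's lemma, assume that $(F,\iota)$ is maximal. Call a nonzero element of $K$ *old* if it is $\asymp$ to an element of $F$, and *new* otherwise.

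We use the following observation three times. Let $F\subseteq F_1\subseteq K$ be a field and $A\subseteq F_1$ a set of positive elements with $\operatorname{Log}A\subseteq F_1$. Suppose that each nonzero element of $F_1$ is $\asymp c\prod a_i^{q_i}$ with $c\in F$, $a_i\in A$ and $q_i\in\mathbb Z$. Every positive element of the real closure of $F_1$ has a power that is $\asymp$ to an element of $F_1$. As $F$ has all standard parts, that element is $\sim c\prod a_i^{q_i}$ for some positive $c\in F$ and rational $q_i$. So the real closure is admissible, and an embedding of it that extends $\iota$ is faithful if it commutes with $\operatorname{Log}$ on $A$.

*Step 1: for each $x\in K\setminus F$, some $x-b$ with $b\in F$ is new.* Polynomials over $F$ are products of constants and factors $X-b$ and $(X-b)^2+c^2$. If all $x-b$ were old, all nonzero elements of $F(x)$ would therefore be old. By saturation, some element of $K'$ realizes the image of the cut of $x$ over $F$. Sending $x$ to it and applying the observation with $A=\emptyset$ contradicts maximality.

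*Step 2: $\operatorname{Exp}a$ is old for each $a\in F$.* Suppose that $t=\operatorname{Exp}a$ is new, and put $t'=\operatorname{Exp}\iota a$. For positive $c\in F$, choose $b\in F$ with $b\approx\operatorname{Log}c$. Then $\operatorname{Log}(t/c)\approx a-b$ is infinite, and $\operatorname{Log}(t'/\iota c)\approx\iota(a-b)$ is infinite with the same sign. So $t'$ realizes the image of the cut of $t$. Every nonzero polynomial in $t$ over $F$ has a dominant term, since $t$ is new and $F$ is real closed. The observation with $A=\{t\}$ contradicts maximality.

It follows that each $a\in F$ satisfies $a\approx\operatorname{Log}d$ for some $d\in F$.

*Step 3: $F=K$.* Otherwise Step 1 gives a new element. After changing its sign or inverting it, we obtain a positive, infinite, new $x_0$. Given such an $x_n$, Step 2 shows that $\operatorname{Log}x_n$ is not at finite distance from $F$. Step 1 then gives $b_n\in F$ and a sign $\sigma_n$ such that
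$$x_{n+1}=\sigma_n(\operatorname{Log}x_n-b_n)$$
is positive, infinite and new. Since $x_{n+1}\not\asymp b_n$, it is at most a finite multiple of $\operatorname{Log}x_n$. Thus $x_{n+1}\prec x_n$.

Let $y_0\in K'$ realize the image of the cut of $x_0$, and put $y_{n+1}=\sigma_n(\operatorname{Log}y_n-\iota b_n)$. We check inductively that $y_n$ realizes the image of the cut of $x_n$. For $c\in F$, take $d\in F$ with $c\approx\operatorname{Log}d$. The ratios $x_n/d$ and $y_n/\iota d$ are both infinite or both infinitesimal. So $\operatorname{Log}x_n-c$ and $\operatorname{Log}y_n-\iota c$ have the same sign, as required. In particular, the $y_n$ are positive, infinite and new over $\iota F$, and $y_{n+1}\prec y_n$.

Consider $m=c\prod_{n=l}^r x_n^{q_n}$ with $c\in F$ positive, $q_n\in\mathbb Z$ and $q_l\neq0$. For some $b\in F$,
$$\operatorname{Log}m\approx b+\sum_{n=l}^r q_n\sigma_nx_{n+1}.$$
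The sum is $\sim q_l\sigma_lx_{l+1}$, which is infinite and new. So $\operatorname{Log}m$ is infinite. It has the sign of $b$ if $|b|>x_{l+1}$, and the sign of $q_l\sigma_l$ otherwise. The same computation applies to the $y_n$, with $\iota b$ in place of $b$.

Consequently, each nonzero polynomial in the $x_n$ has a dominant term, and the corresponding term dominates its image. Thus $x_n\mapsto y_n$ extends $\iota$ to an ordered field embedding of $F(x_0,x_1,\dots)$, and hence of its real closure. The observation with $A=\{x_0,x_1,\dots\}$ contradicts maximality. This proves the claim.

Now take an $\aleph_1$-saturated elementary extension $K_0$ of a given model of $T$. Let $F$ be maximal among its subfields consisting of finite elements. Then $F$ is real closed, and $\operatorname{st}:F\to\mathbb R$ is an isomorphism: a missing real would be transcendental over the image, so a lift of it could be adjoined to $F$. Hence $F$ is admissible and $\operatorname{st}$ is faithful.

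By the claim, $K_0$ embeds faithfully in an elementary extension $M_0$ of $\mathbb R_{\exp}$. The image is admissible and the inverse map is faithful. The inverse therefore extends to a faithful embedding of $M_0$ in an elementary extension $K_1$ of $K_0$. Alternating in this way yields two elementary chains and a faithful isomorphism $\bigcup K_n\to\bigcup M_n$. Transporting $\operatorname{Exp}$ along it gives the required test field. ∎

### 2.3 Step Functions in Logarithmic Charts

We next bound integrals using functions that barely change when $\log$ is replaced by $\operatorname{Log}$. The following definition makes sense in every model of $T$.

**Definition 2.5 (Chart, step function).** A *chart of depth $j\ge0$* on an open interval $J$ is given by constants $\theta_i$ and signs $\sigma_i$, for $i<j$. They determine the functions
$$z_0(y)=y,\qquad u_i=\sigma_i(z_i-\theta_i),\qquad z_{i+1}=\operatorname{Log}u_i,\qquad D_j=u_0\cdots u_{j-1},$$
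where we require $u_i>0$ on $J$. The chart is *stable* if $u_i\ge\frac12$ on $J$ for $1\le i<j$.

Writing $\operatorname{osc}_JG=\sup_{p,q\in J}|G(p)-G(q)|$, a *piece* is one of the following functions, with $c\ge0$:

- $c/D_j$, with *mass* $c\cdot\operatorname{osc}_Jz_j$;
- $c/(D_ju_{j-1})$ for $j\ge1$, with *mass* $c\cdot\operatorname{osc}_J(1/u_{j-1})$.

A *step function of order $k$* cuts the line at no more than $k$ points and has a piece of depth at most $k$ on each remaining open interval. Its mass is the sum of the masses of its pieces.

For $f$ with values in $[0,\infty]$, let $\mathrm{Up}_kf$ be the infimum of the masses of step functions of order $k$ that lie above $f$. Let $\mathrm{Lo}_kf$ be the supremum of the masses of those below $f$. Cut points are ignored in these comparisons. A superscript $\mathrm s$ restricts to stable charts.

Formulas for these quantities can be computed from $k$ and a formula for $f$. Over the reals, $|z_j'|=1/D_j$, so the mass of a piece is its integral and
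$$\mathrm{Lo}_kf\le\textstyle\int f\le\mathrm{Up}_kf.\tag{2}$$

**Lemma 2.6.** *In a test field, consider a stable piece computed with $\log$. The same data define a piece computed with $\operatorname{Log}$. For every real $\lambda>1$, the values and the masses of the two pieces agree within a factor $\lambda$.*

*Proof.* Mark quantities computed with $\operatorname{Log}$ by a tilde. We have $\tilde u_0=u_0$. If $\tilde u_i\sim u_i$ and $i+1<j$, then $\tilde u_{i+1}\approx u_{i+1}\ge\frac12$, so $\tilde u_{i+1}\sim u_{i+1}$. This settles the values.

For distinct $p,q\in J$, put $\Delta_i=|z_i(p)-z_i(q)|$. Then
$$\Delta_{i+1}=\log\Bigl(1+\frac{\Delta_i}{\min(u_i(p),u_i(q))}\Bigr),\qquad\Bigl|\frac1{u_i(p)}-\frac1{u_i(q)}\Bigr|=\frac{\Delta_i}{u_i(p)u_i(q)},$$
and likewise with tildes. If $\tilde t\sim t>0$, then $\operatorname{Log}(1+\tilde t)\sim\log(1+t)$. Indeed, both sides are $\sim t$ when $t$ is infinitesimal, and otherwise they are infinitesimally close and not infinitesimal. By induction $\tilde\Delta_i\sim\Delta_i$, which settles the masses. ∎

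Fix $\lambda>1$. Call an open interval *good* for a function $f\ge0$ if $f$ vanishes on it, or if it has a stable chart of some depth $j$ in which $f=F(z_j)/D_j$ and one of the following holds:

- **(A)** $c\le F\le\lambda c$ for a constant $c>0$;
- **(B)** $F$ is positive and $C^2$ with nonvanishing derivative, and $h=F/(dF/dz)$ satisfies $|dh/dz|\le\frac14$. If $j\ge1$, also $|h|\ge\frac15$.

**Lemma 2.7.** *Let $f_x:\mathbb R\to[0,\infty)$ be a definable family. There is $k$ such that, for every $x$, at most $k$ points cut the line into intervals that are good for $f_x$, with charts of depth at most $k$.*

The idea is to take logarithms until (A) or (B) holds. If this never happened, a finitely generated field would contain infinitely many independent orders of magnitude.

*Proof.* Suppose that no $k$ works. For each $k$ the property is first-order in $x$. By compactness, some elementary extension $M$ of $\mathbb R_{\exp}$ has a parameter $x$ for which finitely many points and good intervals never cover $M$. Put $f=f_x$. By compactness again, a further elementary extension contains an element $y\notin M$ lying in none of these good intervals.

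We say *near $y$* to mean on some interval that contains $y$ and has endpoints in $M\cup\{\pm\infty\}$. By o-minimality, an $M$-definable property holds at $y$ if and only if it holds near $y$. We may thus identify $M$-definable functions with their values at $y$. They form a field with the derivation $'=d/dy$. Call a nonzero element *old* if it is $\asymp$ to an element of $M$, and *new* otherwise. As $\mathbb R\subseteq M$, an old element is $\sim$ to an element of $M$. We have
$$b\text{ old and }a\text{ new}\quad\Longrightarrow\quad b'/b\prec a'/a.\tag{3}$$
Otherwise $|a'/a|\le C|b'/b|$ near $y$ for an integer $C$. Near $y$, the function $\log|b|$ is monotone with finite oscillation. By the mean value theorem, $\log|a|$ also has finite oscillation there. Then $a\asymp a(p)$ for a point $p\in M$ of the interval, a contradiction.

*An infinite chart.* Suppose we have a stable chart of depth $j$ near $y$. View $F_j=fD_j>0$ as a function of $z=z_j$, and suppose that $|dF_j/dz|\le5F_j$ if $j\ge1$. Since (A) fails, $F_j$ is new. So $h_j=F_j/(dF_j/dz)$ is defined, and $|h_j|\ge\frac15$ if $j\ge1$. Since (B) fails, $|dh_j/dz|>\frac14$ near $y$.

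Assume that $|h_j|$ increases with $z$; in the other case, reverse the sign of $z$. As $|h_j|$ is positive with slope above $\frac14$, the range of $z$ has a left endpoint $\alpha\in M$. Let $h_*$ be the limit of $|h_j|$ at $\alpha$, and put $u_j=z-\alpha+4h_*$. Then
$$0<u_j\le4|h_j|,\qquad\text{and}\quad u_j\ge\tfrac45\ \text{ if }j\ge1.$$
This gives a stable chart of depth $j+1$. The ratio $r_j=(F_j'/F_j)/(u_j'/u_j)=\pm u_j/h_j$ satisfies $|r_j|\le4$. Also $d\log F_{j+1}/dz_{j+1}=1+r_j$, which has absolute value at most 5. So the construction continues for all $j$.

Since $F_j$ is new and $|r_j|\le4$, (3) shows that $u_j$ is new. For $j\ge1$ it is therefore infinite, and so is $h_j$. From $1/h_{j+1}=1+r_j$ we get $r_j\approx-1$, that is,
$$F_j'/F_j\sim-u_j'/u_j=\pm1/D_{j+1}.\tag{4}$$

*The contradiction.* By (F2), $f$ lies in a finitely generated field $\mathcal D=M(y,e^y,t,e^t)$. The coordinates of $t$ are definable over $M\cup\{y\}$, because nonsingular solutions are isolated and hence finite in number. Differentiating the equations and inverting the Jacobian shows that $\mathcal D$ is closed under the derivation.

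We find $d_j\in\mathcal D$ with $d_j\asymp D_j$ by induction, starting from $d_0=1$. Put $G=fd_j$. Then $G/F_j$ is old, so (3) gives $G'/G-F_j'/F_j\prec u_j'/u_j$. By (4), we may take $d_{j+1}=G/G'$.

Now let $P=\prod_{i=l}^ru_i^{q_i}$, with integer exponents and $q_l\ne0$. Since $u_i$ is infinite for $i\ge1$,
$$P'/P=\sum_{i=l}^r\pm q_i/D_{i+1}\asymp u_l'/u_l.$$
So $P$ is new, by (3). Hence every nonzero polynomial over $M$ in the elements $d_{j+1}/d_j\asymp u_j$ has a dominant term. These infinitely many elements of $\mathcal D$ are therefore algebraically independent over $M$, which is impossible. ∎

**Lemma 2.8.** *For every definable family $f_x:\mathbb R\to[0,\infty]$ and every $\lambda>1$, there is $k$ such that, for all $x$,*
$$\mathrm{Up}^{\rm s}_kf_x\le\lambda\textstyle\int f_x\qquad\text{and}\qquad\mathrm{Lo}^{\rm s}_kf_x\ge\lambda^{-1}\int f_x.$$

*Proof.* It suffices to treat finite-valued families, at parameters where the integral is finite. For the upper bound, an integrable $f_x$ is infinite at boundedly many points, which we add to the cut points. For the lower bound, use the family $\min(f_x,r)\mathbf 1_{[-r,r]}$ and let the additional parameter $r$ tend to infinity.

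As $\lambda$ is arbitrary, it also suffices to obtain the factor $\lambda^2$ on each interval of Lemma 2.7, using boundedly many further cuts. Where $f_x$ vanishes, use the zero piece. In case (A), use $c/D_j$ and $\lambda c/D_j$.

In case (B), the integral of $f_x$ equals that of $F$ over the range $(\alpha,\beta)$ of $z=z_j$. By symmetry, assume that $F$ decreases. Put $H=|h|$ and $G=FH$, and let primes denote $d/dz$. Then
$$\tfrac34F\le-G'\le\tfrac54F,\qquad|(\log F)'|\le\tfrac43|(\log G)'|.$$
In particular, $G$ decreases and $G_0=G(\alpha^+)$ is finite.

Let $q=\lambda^{-3/4}$, and choose $n$ such that $5q^n/(1-q^n)\le1-\lambda^{-1}$. Cut wherever $G$ takes one of the values $qG_0,\dots,q^nG_0$. On each resulting interval $F$ varies by a factor at most $\lambda$, so (A) applies. The only possible exception is a last interval $(\zeta,\beta)$ with $G(\zeta)=q^nG_0$.

On that interval, put $u=z-\zeta+4H(\zeta)$. Then $H\le u/4$, so $(\log F)'\le-2/u$ and
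$$F\le16F(\zeta)H(\zeta)^2/u^2.$$
Taking $u_j=u$ gives a piece of the second kind above $f_x$. It is stable, because $u\ge\frac45$ if $j\ge1$. Its mass is at most $4G(\zeta)=4q^nG_0$. Since $\int F\ge\frac45(1-q^n)G_0$, this mass is at most $(1-\lambda^{-1})\int F$. Use this piece above $f_x$ and the zero piece below.

The total upper mass is at most $(\lambda+1-\lambda^{-1})\int F\le\lambda^2\int F$. The total lower mass is at least $\lambda^{-2}\int F$. ∎

### 2.4 Certificates for Expressions

Let $(f_k)$ be a sequence of formulas in the language of $T$ that define functions with values in $[-\infty,\infty]$, and let $\hat f$ be definable. We write $f_k\trianglelefteq\hat f$ if there is $k_0$ such that $f_k\le\hat f$ holds in every test field for all $k\ge k_0$. Here $f_k$ is interpreted with $\operatorname{Exp}$ and $\hat f$ with $\exp$. The relation $\trianglerighteq$ is defined symmetrically.

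To integrate in several variables, we apply $\mathrm{Up}_k$ or $\mathrm{Lo}_k$ to one variable at a time. By Tonelli's theorem, (2) still holds.

**Lemma 2.9.** *Let $f_k$, $\hat f$ and $\check f$ be nonnegative, and let $\lambda>1$.*

1. *If $f_k\trianglelefteq\hat f$, then $\mathrm{Up}_kf_k\trianglelefteq\hat F$ for a definable $\hat F\le\lambda\int\hat f$.*
2. *If $f_k\trianglerighteq\check f$, then $\mathrm{Lo}_kf_k\trianglerighteq\check F$ for a definable $\check F\ge\lambda^{-1}\int\check f$.*

*Proof.* By iteration, it suffices to treat one variable. Put $\mu=\lambda^{1/3}$, obtain $k_1$ from Lemma 2.8 for $\hat f$ and $\mu$, and let $\hat F=\mu^2\,\mathrm{Up}^{\rm s}_{k_1}\hat f$.

In a test field, take a stable step function of order $k_1$ above $\hat f$, computed with $\log$. Multiply it by $\mu$ and compute it with $\operatorname{Log}$. By Lemma 2.6, it still lies above $\hat f$, and its mass has grown by a factor at most $\mu^2$. For $k\ge\max(k_0,k_1)$, it is thus a step function of order $k$ above $f_k$. This proves (1), and (2) is symmetric. ∎

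The next proposition collects what we need about expressions. It says that the error in our bounds is no worse than a small rescaling of gains and losses.

**Proposition 2.10 (Certificates).** *From an expression $V$ and an integer $k$, one can compute formulas $\underline V_k$ and $\overline V_k$ in the language of $T$ with the following properties.*

1. *In $\mathbb R_{\exp}$, we have $\underline V_k\le V\le\overline V_k$.*
2. *For each $\lambda>1$, there are definable $\check V,\hat V$ such that $\underline V_k\trianglerighteq\check V$, $\overline V_k\trianglelefteq\hat V$ and, over the reals,*
$$V(p,\chi_{1/\lambda}g)\le\check V(p,g),\qquad\hat V(p,g)\le V(p,\chi_\lambda g).$$

*Moreover, for bounded $g$, the function $V$ is a uniform limit of definable functions. In particular, it is Borel.*

*Proof.* We argue by induction on $V$. At each stage, the last assertion follows from the other two, because they give $V\le\hat V\le V+(\lambda-1)\|g\|_\infty$.

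Only upper bounds need to be constructed. Indeed, $-V(p,-g)$ is the expression obtained by exchanging suprema and infima, and $-\chi_\lambda(-a)=\chi_{1/\lambda}(a)$.

A coordinate $g_j$ is its own bound. For case distinctions, substitutions, suprema and infima, apply the same operation to the bounds already constructed.

There remain expectations. After substituting $\rho$, we have $V=\int V_1\,w/Z$. Let $U_k$ be the upper formula for $V_1$, and put
$$\overline w_k=\frac w{\mathrm{Lo}_kw},\qquad\underline w_k=\frac w{\mathrm{Up}_kw},\qquad\overline V_k=\mathrm{Up}_k(U_k^+\,\overline w_k)-\mathrm{Lo}_k(U_k^-\,\underline w_k).$$
We use the conventions $0/0=c/\infty=0$, $c/0=\infty$ for $c>0$, and $\infty-\infty=\infty$. Over the reals, inequality (2) gives $\underline w_k\le w/Z\le\overline w_k$, and then $V\le\overline V_k$.

Let $\mu=\lambda^{1/5}$. By induction, $U_k\trianglelefteq\hat U$ for a definable $\hat U$ with $V_1(\cdot,g)\le\hat U\le V_1(\cdot,\chi_\mu g)$. In every test field, $a\operatorname{Exp}b$ is within a factor $\mu$ of $a\exp b$. Lemma 2.9 therefore gives definable functions $\check Z,\hat Z$ with
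$$\mathrm{Lo}_kw\trianglerighteq\check Z\ge\mu^{-2}Z,\qquad\mathrm{Up}_kw\trianglelefteq\hat Z\le\mu^2Z.$$
As $\mathbb R_{\exp}$ is a test field, also $\check Z\le Z\le\hat Z$. It follows that
$$\overline w_k\trianglelefteq\mu w/\check Z\le\mu^3w/Z,\qquad\underline w_k\trianglerighteq w/(\mu\hat Z)\ge\mu^{-3}w/Z.$$
We also have $U_k^+\trianglelefteq\hat U^+$ and $U_k^-\trianglerighteq\hat U^-$. Applying Lemma 2.9 to both terms of $\overline V_k$ yields a definable $\hat V$ with $\overline V_k\trianglelefteq\hat V$ and
$$\hat V\le\int\chi_{\mu^4}(\hat U)\,\frac wZ\le\int V_1(\cdot,\chi_{\mu^5}g)\,\frac wZ=V(p,\chi_\lambda g).$$
The second inequality uses the Jensen inequality in (1). ∎

## 3 Application to Stochastic Hybrid Games

We add players to the model of [BBRRV20], describe the value of a cycle-reset game by expressions, and apply the certificates of Section 2.

### 3.1 Hybrid Games with Random Transitions

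A hybrid system has $n$ real variables and finite sets $L$ of locations and $E$ of edges. Each location $\ell$ has an invariant and a flow $\gamma_\ell(v,\tau)$, and each edge has a guard and a reset relation.

A *state* is a pair $s=(\ell,v)$ with $v$ in the invariant of $\ell$. A *move* at $s$ is a pair $(\tau,e)$ such that the flow from $v$ respects the invariant during $[0,\tau]$, and the edge $e$ leaves $\ell$ and is enabled at $\gamma_\ell(v,\tau)$. As in [BBRRV20], we assume that the set $A(s)$ of moves is never empty.

**Definition 3.1 (Stochastic hybrid game).** A *stochastic hybrid game* $\mathcal G$ is a hybrid system whose locations are divided into Max, Min and random locations, together with the following data.

- The first state is drawn from an initial distribution $\nu_0$.
- At a random location, a delay and then an enabled edge are drawn from state-dependent distributions, producing a move. At other locations, the owner chooses the move.
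- After a move $(\tau,e)$ from $(\ell,v)$, the next state is drawn from a reset distribution $\eta_e(\gamma_\ell(v,\tau))$ on the states of the target location of $e$.

The game is *semialgebraic* if its flows, invariants, guards and resets are. It has *tame distributions* if all the distributions above are tame kernels.

Strategies are Borel, and may use the history and randomization. For a Borel set $B$ of states, let $\mathbf FB$ be the event that $B$ is visited. The *value* is
$$\mathrm{val}=\sup_\sigma\inf_\pi\mathrm{Prob}^{\sigma,\pi}_{\nu_0}(\mathbf FB),$$
where $\sigma$ ranges over strategies of Max and $\pi$ over those of Min. A strategy $\sigma$ *wins almost surely* if this probability is 1 for every $\pi$. Without players, the value is the reachability probability of an SHS.

### 3.2 Cycle-Reset Games

**Definition 3.2 (Cycle-reset game, after [BBRRV20]).** An edge $e$ is *strongly reset* if its reset distribution is a fixed distribution $\nu_e$, independent of the valuation. A game is *cycle-reset* if every cycle of its graph contains such an edge.

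We assume that the input specifies the set $E^*$ of strongly reset edges and the distributions $\nu_e$.

**Example 3.3.** Max chooses a delay $t\in(0,1)$, which is stored in a variable. Three other variables $a,b,c$ are then drawn independently and uniformly from $(0,1)$. The play enters the target if $c<\frac12$ and $ab<t$, and a losing sink if $c>\frac12$ and $a<t$. Otherwise a strong reset returns it to Max.

One attempt wins with probability $\frac t2(1+\log\frac1t)$ and loses with probability $\frac t2$. Letting $t$ tend to 0 shows that the value is 1, although no strategy wins almost surely. If the guard $ab<t$ is replaced by $a<t$, the value becomes $\frac12$. Yet in both games, every choice of $t$ gives positive probability to the same three outcomes.

Decisiveness fails too. If Max chooses $t=4^{-m}$ at attempt $m$, then with positive probability the play never ends, while the target always remains reachable.

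**The value as a fixed point.** Fix a semialgebraic cycle-reset game with tame distributions and a semialgebraic target $B$. Let $N=\{0\}\cup E^*$. A *round* starts with a draw from some $\nu_i$, $i\in N$. It ends with outcome $\top$ when $B$ is visited, or with outcome $e$ when an edge $e\in E^*$ is chosen. The other edges form an acyclic graph, so a round has at most $|L|$ moves.

For $g\in\mathbb R^{N\cup\{\top\}}$, we define $W(s,g)$ by induction along this graph. If $s\in B$, then $W(s,g)=g_\top$. Otherwise, for $s=(\ell,v)$, it is the supremum, infimum or expectation over moves, according to the type of $\ell$, of
$$Q(s,\tau,e,g)=\begin{cases}g_e&\text{if }e\in E^*,\\[2pt]\int W(s',g)\,\eta_e(\gamma_\ell(v,\tau))(ds')&\text{otherwise.}\end{cases}$$
Put $\Phi_i(g)=\int W(s,g)\,\nu_i(ds)$ for $i\in N$. All these functions are expressions. A vector $x\in[0,1]^N$ is always extended by $x_\top=1$.

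**Proposition 3.4.** *We have $\mathrm{val}=\min\{x_0\mid x\in[0,1]^N,\ \Phi(x)\le x\}$. For every $\varepsilon>0$, Max can guarantee $\mathrm{val}-\varepsilon$ within a bounded number of rounds, and Min has a strategy that holds the probability of $\mathbf FB$ to at most $\mathrm{val}+\varepsilon$.*

*Proof.* For fixed $g$, the function $Q$ is a uniform limit of definable functions. By definable choice, both players have Borel selections of $\delta$-optimal moves for every $\delta>0$.

Let $x^0=0$ and $x^{r+1}=\Phi(x^r)$. As $\Phi$ is monotone and continuous, this sequence increases to a fixed point $x^*$, which lies below every $x\in[0,1]^N$ with $\Phi(x)\le x$.

Consider a horizon of $m$ rounds. When $r$ rounds remain after the current one, let Max play $\delta$-optimally for $g=x^r$. By backward induction, $B$ is reached with probability at least $x^m_0-m|L|\delta$, whatever Min does. This is arbitrarily close to $x_0^*$.

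Conversely, whenever Min makes the $t$-th move of the play, let that move be $\varepsilon2^{-t}$-optimal for $g=x^*$. Let $s_t$ be the state after $t$ moves. Whatever Max does, $W(s_t,x^*)+\varepsilon2^{-t}$, stopped on reaching $B$, is a nonnegative supermartingale. It is at least 1 on $B$, so the probability of $\mathbf FB$ is at most $x_0^*+\varepsilon$. ∎

**Robustness of the value.** For $\alpha>0$, call $x\in[0,1]^N$ an *$\alpha$-solution* if
$$\Phi_i(\chi_\alpha(x-x_i))\le0\quad\text{for all }i\in N,$$
where $x_i$ is subtracted from every coordinate, including $\top$. By (1), the 1-solutions are the vectors with $\Phi(x)\le x$.

The next lemma lets us absorb the errors of Proposition 2.10. It is an analogue of the continuity of finite stochastic games under relative perturbations of their probabilities [Sol03].

**Lemma 3.5.** *Let $\lambda>1$ and $\Lambda=\lambda^{2|N|}$. For every $\alpha$-solution $x$, there is an $\alpha\lambda$-solution $x'$ such that $x_0'\le\Lambda x_0$ and $1-x_0\le\Lambda(1-x_0')$.*

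*Proof.* Let $\varphi$ be the increasing piecewise linear bijection of $[0,1]$ whose slope is divided by $\lambda^2$ at each point of $\{x_i\mid i\in N\}\cap(0,1)$. Its slopes lie in $[\Lambda^{-1},\Lambda]$. So $x_j'=\varphi(x_j)$ satisfies both inequalities.

Fix $i\in N$. If $x_i=1$, then $x'-x_i'\le0$ and the $i$-th condition holds. Otherwise, let $c$ be the slope of $\varphi$ just to the right of $x_i$. All slopes to the right of $x_i$ are at most $c$, and all slopes to its left are at least $\lambda^2c$. Hence $x'-x_i'\le\lambda c\,\chi_{1/\lambda}(x-x_i)$, and
$$\Phi_i(\chi_{\alpha\lambda}(x'-x_i'))\le\lambda c\,\Phi_i(\chi_\alpha(x-x_i))\le0.\qquad∎$$

### 3.3 Solving Cycle-Reset Games

**Theorem 3.6.** *Given a semialgebraic cycle-reset stochastic hybrid game with tame distributions and a semialgebraic target $B$, one can:*

1. *decide whether $\mathrm{val}=0$ and whether $\mathrm{val}=1$;*
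2. *for rational $\varepsilon>0$, compute a rational $p$ with $|\mathrm{val}-p|\le\varepsilon\min(\mathrm{val},1-\mathrm{val})$;*
3. *decide whether Max has a strategy that wins almost surely.*

*Given an oracle for the theory of $\mathbb R_{\exp}$, the same holds when "semialgebraic" is replaced everywhere, including in Definition 2.1, by "definable in $\mathbb R_{\exp}$ without parameters".*

*Proof.* Let $\underline\Phi_{i,k}$ and $\overline\Phi_{i,k}$ be the formulas of Proposition 2.10 for $\Phi_i$. For rational $c$, call the conditions $t=0$ and $t<c$ *upper conditions*, and the conditions $t=1$ and $t>c$ *lower conditions*. For an upper condition $P(t)$, let $\psi_k(P)$ be the sentence
$$\exists x\in[0,1]^N\ \Bigl(P(x_0)\wedge\bigwedge_{i\in N}\overline\Phi_{i,k}(x-x_i)\le0\Bigr).$$
For a lower condition, let it be
$$\forall x\in[0,1]^N\ \Bigl(\Bigl(\bigwedge_{i\in N}\underline\Phi_{i,k}(x-x_i)\le0\Bigr)\to P(x_0)\Bigr).$$
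We claim that
$$P(\mathrm{val})\text{ holds}\iff T\vdash\psi_k(P)\text{ for some }k.\tag{5}$$

*Soundness.* Suppose that $\psi_k(P)$ is provable, and hence true in $\mathbb R_{\exp}$. For an upper condition, its witness $x$ is a 1-solution. So $0\le\mathrm{val}\le x_0$, and $P(\mathrm{val})$ holds. For a lower condition, Proposition 3.4 provides a 1-solution with $x_0=\mathrm{val}$. It satisfies the premise, so again $P(\mathrm{val})$ holds.

*Completeness.* Suppose that $P(\mathrm{val})$ holds. By Lemma 2.4, it suffices to find $k$ such that $\psi_k(P)$ is true in all test fields.

For an upper condition, choose $\lambda>1$ such that $P(\Lambda\,\mathrm{val})$ holds. Proposition 3.4 and Lemma 3.5 give a real $\lambda$-solution $x$ satisfying $P(x_0)$. The definable bounds of Proposition 2.10 satisfy
$$\hat\Phi_i(x-x_i)\le\Phi_i(\chi_\lambda(x-x_i))\le0.$$
Since $\overline\Phi_{i,k}\trianglelefteq\hat\Phi_i$, for large $k$ the vector $x$ witnesses $\psi_k(P)$ in every test field.

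For the condition $t>c$, choose $\lambda>1$ with $\mathrm{val}/\Lambda>c$. For $t=1$, choose any $\lambda>1$. Suppose that a real vector $x\in[0,1]^N$ satisfies $\check\Phi_i(x-x_i)\le0$ for all $i$. Then it is a $1/\lambda$-solution. Lemma 3.5 gives a 1-solution $x'$, and $x_0'\ge\mathrm{val}$. Therefore
$$x_0\ge\mathrm{val}/\Lambda\qquad\text{and}\qquad1-x_0\le\Lambda(1-\mathrm{val}),$$
so $P(x_0)$ holds. This implication is a first-order statement about $\mathbb R_{\exp}$, and thus holds in all its elementary extensions. Since $\underline\Phi_{i,k}\trianglerighteq\check\Phi_i$, for large $k$ the sentence $\psi_k(P)$ holds in every test field. This proves (5).

*Items 1 and 2.* By (5), enumerating proofs from $T$ enumerates exactly the upper and lower conditions that the value satisfies. Exactly one of $t=0$ and $t>0$ appears, and exactly one of $t=1$ and $t<1$. This proves item 1.

If the value is 0 or 1, output it. Otherwise, wait for conditions $t>c$ and $t<c'$ with $c'-c\le\varepsilon\min(c,1-c')$, and output $c$. This proves item 2.

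So far we have used only that the sets $A(s)$ of available moves are nonempty and form a semialgebraic family. We may therefore apply item 1 to games with restricted moves.

*Item 3.* We adapt the usual elimination procedure for almost-sure reachability. For $Y\subseteq N$, define *$Y$-safe* moves and states by induction along the acyclic graph:

- A move with edge $e\in E^*$ is safe if $e\in Y$. Any other move is safe if the next state is almost surely safe.
- A state is safe if it lies in $B$, or if some move (Max), every move (Min), or almost every move (random location) is safe.

These sets are semialgebraic and computable. Indeed, a semialgebraic set $C$ is null for a tame kernel exactly when $\{u\mid a(p,u)>0,\ \rho(p,u)\in C\}$ has empty interior.

Let $\mathcal G_Y$ be the game in which Max must play a safe move whenever one exists. Let $Y'$ consist of those $i\in Y$ for which $\nu_i$-almost every state is safe and $\mathcal G_Y$ has positive value from $\nu_i$. By item 1, $Y'$ is computable. The decreasing sequence $Y_0=N$, $Y_{l+1}=Y_l'$ stabilizes at a set $Y$. We show that Max wins almost surely if and only if $0\in Y$.

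Suppose that $0\in Y$. By Proposition 3.4, there are $m$ and $q>0$ such that, in $\mathcal G_Y$, Max can reach $B$ within $m$ rounds with probability at least $q$ from each $\nu_i$ with $i\in Y$. Almost surely, a round of $\mathcal G_Y$ started in $Y$ has its outcome in $Y\cup\{\top\}$. Max therefore wins almost surely by starting afresh every $m$ rounds.

Conversely, we show by induction on $l$ that, for $i\notin Y_l$, Min has a strategy $\pi_i$ from $\nu_i$ against which every strategy of Max misses $B$ with positive probability. There is nothing to prove for $l=0$. Let $i\in Y_l\setminus Y_{l+1}$, and let safety refer to $Y_l$.

Once an unsafe state or move occurs before $B$, Min chooses unsafe moves whenever possible during that round. By induction along the acyclic graph, the round then has an outcome $j\in E^*\setminus Y_l$ with positive probability. In that case Min switches to $\pi_j$. This already suffices if $\nu_i$ gives positive probability to unsafe states.

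Otherwise $\mathcal G_{Y_l}$ has value 0 from $\nu_i$. Until something unsafe occurs, Min follows a strategy that holds the probability of $\mathbf FB$ in $\mathcal G_{Y_l}$ to at most $\frac12$. Fix a strategy of Max. If something unsafe occurs before $B$ with positive probability, we are done. If not, the play almost surely follows the rules of $\mathcal G_{Y_l}$ until $B$, so it misses $B$ with probability at least $\frac12$.

*The oracle version.* Repeat Section 2.4 and the present proof with $\mathbb R_{\exp}$ as the only test field, and with truth in $\mathbb R_{\exp}$ in place of provability from $T$. Lemma 2.4 is then unnecessary, and Lemma 2.8 already applies to all definable families. ∎

Schanuel's conjecture implies that the oracle is computable [MW96].

**Remark 3.7.** Without players, successive rounds form a finite Markov chain whose graph depends only on the null sets of the distributions. The distributions allowed in [BBRRV20] can thus be replaced by equivalent tame ones: uniform distributions on finite sets, and Gaussian distributions conditioned on sets of positive measure. So Theorem 3.6 contains their qualitative result for $\mathbb R_{\rm alg}$ and $\mathbb R_{\exp}$. For tame distributions, item 2 removes the numerical hypothesis from their quantitative result.

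## 4 Conclusion

**Summary.** For semialgebraic cycle-reset systems with tame distributions, qualitative reachability remains decidable when two players control some of the transitions, and the value can be approximated. The proof replaces decisiveness by certificates that tolerate relative errors. The same tolerance makes these certificates provable from a decidable set of axioms, which is why Schanuel's conjecture is not needed.

**Possible extensions and future work.** Our algorithms search for proofs, and we obtain no complexity bound. They do not decide whether the value equals a given rational strictly between 0 and 1. Even without players, that question contains the comparison of a semialgebraic volume with a rational number. We also leave open the extension to other o-minimal structures, which would require a substitute for (F2), and to $\omega$-regular objectives.
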